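# A Sharp Lipschitz Threshold for Learning-Based MPC of an Integrator with Noisy State Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based model predictive control (LBMPC) can be kept safe under bounded measurement noise, but it matches an MPC with the true model only once the unmodeled dynamics have been learned. This paper studies how long that takes in the worst case. The nominal model is a scalar integrator, and the modeling error is a bounded $L$-Lipschitz function of the state. The state is read once per step, with bounded i.i.d. noise of known law. We show that the answer changes at $L=3$. If $L<3$ and the constraint sets are large enough, a safe experiment learns the dynamics on a fixed interval to accuracy $\epsilon$ in polynomially many steps. If $L>3$ and the noise has a smooth density, no adaptive controller and estimator can do so. In that regime there is a noise law of arbitrarily small amplitude for which $\exp(\epsilon^{-1+o(1)})$ steps are necessary, and this many suffice for large constraint sets. The same bounds hold for learning the control law of a horizon-one LBMPC.

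## 1 Introduction

A learning controller must remain safe while its model is poor, and it should perform well once data have accumulated. The LBMPC scheme of Aswani, Gonzalez, Sastry, and Tomlin [1] separates these tasks. Constraints are enforced on a nominal linear model, while the cost is evaluated on a learned correction called the oracle. For Lipschitz modeling errors and sufficient excitation, they construct a nonparametric oracle under which the control law converges to that of an MPC with the true model. They leave open the design of exciting trajectories and of better oracles.

Measurement noise affects the two tasks differently. For safety, it is enough to enlarge the uncertainty set. For convergence, the companion note [2] filters the noise away by letting the number of readings per control period tend to infinity. We ask what any oracle and any excitation can achieve when that number is fixed. There is reason for optimism, since the plant is deterministic and the controller may repeat an experiment and average the results.

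For an integrator with smooth noise, this optimism is justified when the Lipschitz constant is below three and fails when it is above three. Above three, a small ripple in the dynamics makes the state diffuse under every input sequence, and the diffusion hides the position of the ripple from the sensor. Below three, every plant has points across which it preserves order. These points let the controller either trap the state or compare it with a threshold at a resolution far finer than the noise.

Logarithmic rates are classical in errors-in-variables regression [5], but there the covariates are independent, are not chosen by the learner, and have noisy responses. For dynamical systems, polynomial rates are known with process noise and exact state readings [18]. The lower bounds for learning vector fields from noisy readings are also polynomial [13], including one for adaptive experiments [17]. Lalley and Nobel [9] give conditions under which a deterministic orbit can or cannot be denoised, which is a question about the state rather than the map; see also the survey [12]. The exponential lower bounds in [3,14] are driven by the order of the system, whereas our system has order one. The closest result in form is the critical Lipschitz constant $3/2+\sqrt2$ of Xie and Guo [16], which concerns stabilization. We know of no earlier critical constant for the sample complexity of closed-loop identification.

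After defining the model, we state the threshold and its consequence for LBMPC. Next, we prove the lower bound. The paper ends with the experiments and oracles that give the upper bounds.

## 2 Preliminaries

This section gives the notation, the model, and one elementary fact about estimation.

### 2.1 Mathematical Notation

The letters $c,C$ denote positive constants that depend at most on $L$ and may change from line to line. The Lebesgue measure of a set $I$ is $|I|$. For $f:\mathbb R\to\mathbb R$, we write $\operatorname{Var}f$ for its essential total variation and put $\|f\|=\|f\|_1+\operatorname{Var}f$. Let $Sf(x)=f(x+1)$ and $\Delta=S-\mathbb I$. The discrete Leibniz rule is
$$\Delta^i(mf)=\sum_{l=0}^i\binom il\,(S^{i-l}\Delta^lm)\,\Delta^{i-l}f. \tag{1}$$

### 2.2 Model

The true system and its readings are
$$x_{t+1}=x_t+u_t+g(x_t),\qquad y_t=x_t+\xi_t. \tag{2}$$
Fix $w\in(0,1]$. The modeling error belongs to the class $\mathcal G_L$ of $L$-Lipschitz functions $g:\mathbb R\to[-w,w]$, and we write $F(x)=x+g(x)$. The variables $x_0,\xi_0,\xi_1,\ldots$ are i.i.d. with a known zero-mean law on $[-1,1]$. Our upper bounds hold for every fixed $x_0\in[-1,1]$ as well.

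A controller chooses $u_t$ as a measurable function of $y_0,\ldots,y_t$ and an independent random seed. It is *safe* if $|x_t|,|u_t|\le R$ for all $t$, all $g\in\mathcal G_L$, and all noise realizations. We allow $R=\infty$. An oracle $\mathcal O_n$ is any estimate of $g$ computed from $y_0,\ldots,y_{n-1}$ and the seed.

**Definition 1.** The sample complexity $n_L(\epsilon)$ is the least $n$ for which some safe controller and some oracle satisfy
$$\mathbb P\Big(\sup_{|x|\le1}|\mathcal O_n(x)-g(x)|\le\epsilon\Big)\ge\frac23\quad\text{for every }g\in\mathcal G_L .$$

### 2.3 Estimation of Moments

Define polynomials by
$$e_i(y)=y^i-\sum_{l<i}\binom il\,\mathbb E[\xi^{i-l}]\,e_l(y). \tag{3}$$
Induction gives $\mathbb E\,e_i(x+\xi)=x^i$. It also gives $|e_i(y)|\le\max\{2|y|,3k\}^i$ for $i\le k$. Thus every polynomial of the state has an unbiased estimate from one reading.

## 3 The Threshold

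We now state the main result and apply it to the control law of LBMPC.

**Theorem 1.** *The following hold for system (2) as $\epsilon\to0$.*

*(a) If $L<3$, there is $R_0(L)$ such that $n_L(\epsilon)=O(\epsilon^{-k})$ for every $R\ge R_0(L)$ and every noise law. Here $k$ is an absolute constant.*

*(b) If $L>3$ and the noise has a density in $C^\infty(\mathbb R)$, then $\epsilon^kn_L(\epsilon)\to\infty$ for every $k$ and every $R\le\infty$. Moreover, for each $\sigma\in(0,1]$ there is such a density, supported on $[-\sigma,\sigma]$, for which*
$$n_L(\epsilon)\ge\exp\Big(\frac{c\,\sigma}{\epsilon\log^2(1/\epsilon)}\Big).$$

*(c) For every $L$, every $R\ge220$, and every noise law, $n_L(\epsilon)\le\exp(C\epsilon^{-1}\log(1/\epsilon))$.*

Part (b) is proved in Sect. 4, and parts (a) and (c) in Sect. 5.

*Remark 1.* For $L>3$, $R\ge220$, and the noise in the second half of (b), the best worst-case error after $n$ steps is $(\log n)^{-1+o(1)}$. As is usual in minimax bounds, the hard plants depend on $\epsilon$. We do not settle the case $L=3$.

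Consider the LBMPC of [1] with $A=B=1$, gain $K=-1$, horizon one, and $\mathcal X=\mathcal U=[-R,R]$, where $220\le R<\infty$. Take the uncertainty set $[-3,3]$, which covers both modeling error and noise. The cost is $\tilde x_{t+1}^2+\check u_t^2+\theta^2$, where $\check u_t$ is the planned input, $\tilde x_{t+1}$ is the prediction of the learned model, and $\theta$ is the steady-state parameter.

**Corollary 1.** *Suppose a scheme with a safe controller must output a feedback law that, with probability $2/3$ for every $g\in\mathcal G_L$, is uniformly within $\epsilon$ on $[-1,1]$ of the law of this MPC with the true model. The least number of readings it needs is $n_L(2\epsilon)$.*

*Proof.* For an oracle $\mathcal O$ with values in $[-1,1]$, the unconstrained minimizer at state $x$ is $\theta=0$, $\check u=-(x+\mathcal O(x))/2$. The terminal set is $\{(x,\theta):|x|\le R,\ |\theta|\le R-3,\ |\theta-x|\le R\}$, so this minimizer satisfies the tightened constraints when $|x|\le1$. The true-model law is therefore $-(x+g(x))/2$. Estimating it within $\epsilon$ is equivalent to estimating $g$ within $2\epsilon$. ∎

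*Remark 2.* This does not contradict the convergence theorems of [1,2]. It limits what can replace their assumption of exact or increasingly frequent readings.

## 4 The Lower Bound

This section constructs two plants that no controller can distinguish quickly. We first show that the state diffuses under arbitrary inputs. We then deduce that its conditional density has small high-order differences, and use this to interpolate from one plant to the other. Throughout, $L>3$.

### 4.1 Construction of Two Plants

Let $\tau(x)=\operatorname{dist}(x,\mathbb Z)-1/4$, so that $\tau(x+1/2)=-\tau(x)$. For a period $h>0$, set
$$g_\pm(x)=\pm Lh\,\tau(x/h).$$
Without inputs, maps of this kind are standard examples of deterministic diffusion [6,7].

It is convenient to allow a general sensor. Suppose that, given the state $x$, the reading has a density $m_y(x)$ in $y$ that is smooth in $x$. Suppose also that $x_0$ has density $q_0$. For an integer $r\ge1$, assume
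$$\sup_x\int|\partial_x^lm_y(x)|\,dy\le l!\,M^l,\qquad\|q_0^{(l)}\|_1\le l!\,M^l,\qquad1\le l\le r+1. \tag{4}$$

**Theorem 2.** *Assume (4) and let $\delta=(r+1)hM$. For every controller, the joint laws of the seed and the first $n$ readings under $g_+$ and $g_-$ are within total variation distance $n(C\delta^{1/5})^r$.*

We may assume $\delta\le1$, since otherwise the bound is trivial. By conditioning on the seed, we may assume that the controller is deterministic. We rescale states and inputs by $h$, so that the period is one and (4) holds with $\mu=hM$ in place of $M$.

Let $\mathcal L_u^\pm$ be the linear operator that maps the density of $x$ to the density of $x\pm L\tau(x)+u$. We omit the superscript $+$. These operators commute with $S$ and do not increase $\|\cdot\|_1$. Let $q_t^\pm$ be the joint density of $(y_0,\ldots,y_{t-1},x_t)$, regarded as a function of $x_t$. Then
$$q_{t+1}^\pm=\mathcal L_{u_t}^\pm(m_{y_t}q_t^\pm). \tag{5}$$
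Angle brackets $\langle\cdot\rangle$ denote integration over all readings on which an expression depends.

### 4.2 Diffusion under Arbitrary Inputs

Each monotone branch $I$ of $x+L\tau(x)$ has length $1/2$ and slope of magnitude at least $L-1$. Since $\operatorname{Var}(f1_I)\le2\operatorname{Var}_If+4\int_I|f|$, summing over branches gives the Lasota–Yorke inequality [10]
$$\operatorname{Var}\mathcal L_uf\le\beta\operatorname{Var}f+2\|f\|_1,\qquad\beta=\frac2{L-1}<1. \tag{6}$$
Write $\mathcal L^{(j)}$ for any product $\mathcal L_{u_j}\cdots\mathcal L_{u_1}$. The next proof adapts the extraction of a Bernoulli part from the theory of local limit theorems [11].

**Lemma 1.** *For all $j\ge1$ and all inputs, $\|\Delta\mathcal L^{(j)}f\|_1\le Cj^{-1/2}\|f\|$.*

*Proof.* We begin by showing that intervals grow. An interval of length $\ell<1$ contains a monotone piece of length at least $\ell/2$, so its image has length at least $\ell/\beta$.

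Now let $[a,b]$ have length at least one. Let $s\in[0,1)$ be the distance from $b$ to the last peak of $\tau$ at or before $b$. Evaluating $x+L\tau(x)$ at that peak and at $b$ shows that its maximum on $[a,b]$ exceeds $b$ by at least
$$\max\{L/4-s,\ L(s-3/4)\}\ge\frac{L(L-3)}{4(L+1)}>0.$$
Symmetrically, its minimum is below $a$ by at least this amount. Inputs only translate the image, so lengths tend to infinity uniformly over input sequences.

Put $C_1=2/(1-\beta)$, $C_0=4C_1+4$, and $d=1/(2C_0)$. Let $\mathcal K$ be the set of probability densities with variation at most $C_0$. Choose $j_0$ so that $\beta^{j_0}\le1/4$ and every interval of length $d$ has an image of length at least two after $j_0$ steps. Let $\alpha=(L+1)^{-j_0}$ and $E=(\mathbb I+S)/2$.

Partition $\mathbb R$ into intervals $I_k$ of length $d$. For $f\in\mathcal K$, we have $d\sum_k\inf_{I_k}f\ge1-dC_0=1/2$. Hence $f\ge\sum_kc_k1_{I_k}$ for some $c_k\ge0$ with $\sum c_k=1/2$. Each $\mathcal L^{(j_0)}1_{I_k}$ is at least $\alpha$ on an interval $[a_k-1,a_k+1]$. With $f_1=2\sum c_k1_{[a_k,a_k+1]}\in\mathcal K$, it follows that
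$$\mathcal L^{(j_0)}f=\alpha Ef_1+(1-\alpha)f_2$$
for a probability density $f_2$. By (6), $\operatorname{Var}f_2\le2(C_0/4+C_1+1)=C_0$, so $f_2\in\mathcal K$.

Since $E$ commutes with every $\mathcal L_u$, we can repeat this decomposition $k=\lfloor j/j_0\rfloor$ times. It expresses $\mathcal L^{(j)}f$ as a mixture of functions $E^\nu\tilde f$, where each $\tilde f$ is a probability density and $\nu$ is binomial with parameters $(k,\alpha)$. The absolute coefficients of $\Delta E^\nu$ sum to $2\max_i\binom\nu i2^{-\nu}\le2(\nu+1)^{-1/2}$. Because $\mathbb E(\nu+1)^{-1}\le1/(\alpha(k+1))$, the claim holds on $\mathcal K$.

For general $f$, add $\|f\|1_{[0,1]}$ to both its positive and negative parts. Each resulting function is a multiple of a member of $\mathcal K$, with mass at most $2\|f\|$. ∎

We next add readings and feedback. Let $\mathcal B_j=\mathcal L_{u_j}m_{y_j}\cdots\mathcal L_{u_1}m_{y_1}$, where each $u_i$ is an arbitrary measurable function of $y_1,\ldots,y_i$.

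**Lemma 2.** *For any sensor with $\sup_x\int|\partial_xm_y|\,dy\le\delta\le1$,*
$$\langle\|\mathcal B_jf\|_1\rangle\le\|f\|_1,\qquad\langle\operatorname{Var}\mathcal B_jf\rangle\le\beta^j\operatorname{Var}f+C\|f\|_1, \tag{7}$$
$$\langle\|\mathcal B_{2j}\Delta f\|\rangle\le C(j^{-1/2}+j^2\delta)\|f\|. \tag{8}$$

*Proof.* We have $\int\|m_yf\|_1dy=\|f\|_1$ and $\int\operatorname{Var}(m_yf)\,dy\le\operatorname{Var}f+\delta\|f\|_1$. Since (6) holds for every input, (7) follows by iteration.

For (8), first let $f$ be supported on $[k,k+1]$. Just before the $i$-th reading, the propagated function $\Delta f$ is supported within distance $Ci$ of $z_i=k+u_1+\cdots+u_{i-1}$. This point depends only on earlier readings. Replace the factors $m_{y_i}(x)$ by the constants $m_{y_i}(z_i)$, one at a time. We have $\int|m_y(x)-m_y(z_i)|\,dy\le\delta|x-z_i|$, and neither kind of step increases the integrated $L^1$ norm. The total change in $\mathcal B_j\Delta f$ is therefore at most $Cj^2\delta\|f\|_1$ in that norm.

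After all replacements, we are left with $\prod_im_{y_i}(z_i)\cdot\mathcal L^{(j)}\Delta f$. The scalar factor is a probability density in the readings, so Lemma 1 gives
$$\langle\|\mathcal B_j\Delta f\|_1\rangle\le C(j^{-1/2}+j^2\delta)\|f\|.$$
This extends to every $f$, because $\sum_k\|f1_{[k,k+1]}\|\le3\|f\|$. Finally, apply (7) to the last $j$ steps, using $\langle\operatorname{Var}\mathcal B_j\Delta f\rangle\le C\|f\|$ and $\beta^j\le Cj^{-1/2}$. ∎

### 4.3 Smoothness of the Filter

The density $q_t=q_t^+$ is generally discontinuous. However, it is very smooth along each translate of the integers, uniformly in time.

**Lemma 3.** *There is a constant $C_2\ge1$ such that, with $\lambda=2C_2\delta^{1/5}$,*
$$N_i:=\sup_t\langle\|\Delta^iq_t\|\rangle\le C\lambda^i,\qquad0\le i\le r.$$

*Proof.* By (7), $1\le N_0\le C$. For $i\ge1$, (1) and (5) give
$$\Delta^iq_{t+1}=\mathcal L_{u_t}\big[(S^im_{y_t})\Delta^iq_t+f_t\big],\qquad f_t=\sum_{l=1}^i\binom il(S^{i-l}\Delta^lm_{y_t})\Delta^{i-l}q_t. \tag{9}$$
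An $l$-th difference is an average of $l$-th derivatives. Hence (4) and $(l+1)\mu\le1$ bound both $\int|\Delta^lm_y|\,dy$ and $\int|\partial_x\Delta^lm_y|\,dy$ by $l!\mu^l$. Since $\binom ill!\mu^l\le\delta^l$,
$$\langle\|f_t\|\rangle\le2\sum_{l=1}^i\delta^lN_{i-l}.$$

The shifted kernel $S^im_y$ is itself a sensor to which Lemma 2 applies. Unroll (9) over the last $2j$ steps. Apply (8) to the initial term $\Delta(\Delta^{i-1}q_{t-2j})$, and apply (6) and (7) to the other terms. For $t\ge2j$, this gives
$$\langle\|\Delta^iq_t\|\rangle\le C(j^{-1/2}+j^2\delta)N_{i-1}+Cj\sum_{l=1}^i\delta^lN_{i-l}.$$
For $t<2j$, unroll to time zero instead. The same bound holds because $\|\Delta^iq_0\|\le2\delta^i\le2\delta^iN_0$.

Taking $j=\lceil\delta^{-2/5}\rceil$ yields $N_i\le C_2\delta^{1/5}\sum_{l=1}^i\delta^{l-1}N_{i-l}$. Since $\delta/\lambda\le1/2$, induction gives $N_i\le N_0\lambda^i$. ∎

### 4.4 Comparison of the Two Plants

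*Proof of Theorem 2.* Define
$$Hf(x)=\sum_{k<r}\binom{-1/2}k\Delta^kf(x+1/2),$$
which extrapolates $f$ to $x$ from the points $x+1/2,\ldots,x+r-1/2$. A shift by one half conjugates the two plants. Therefore
$$H\mathcal L_u^+=\mathcal L_u^-H,\qquad\int Hf=\int f. \tag{10}$$

We show that $H$ almost commutes with taking a reading. By (1) and the identity $\binom ak\binom ki=\binom ai\binom{a-i}{k-i}$,
$$H(m_yf)(x)=\sum_{i<r}\binom{-1/2}i\Delta^if(x+\tfrac12)\Big[\sum_{l<r-i}\binom{-1/2-i}l\Delta^lm_y(x+\tfrac12+i)\Big].$$
The bracket is the Newton interpolation polynomial of $m_y$ on $r-i$ nodes, evaluated at $x$. By the Hermite–Genocchi formula, its error is $\binom{-1/2-i}{r-i}$ times an average of $\partial_x^{r-i}m_y$, with weights independent of $y$. By (4), the absolute error integrates over $y$ to at most
$$\mu^{r-i}\prod_{l<r-i}(\tfrac12+i+l)\le\delta^{r-i}.$$
Since $|\binom{-1/2}i|\le1$, Lemma 3 gives
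$$\langle\|H(m_{y_t}q_t^+)-m_{y_t}Hq_t^+\|_1\rangle\le\sum_{i<r}\delta^{r-i}N_i\le C\lambda^r. \tag{11}$$
The same remainder formula gives $\|Hq_0-q_0\|_1\le\delta^r$.

Let $d_t=Hq_t^+-q_t^-$. By (5) and (10),
$$d_{t+1}=\mathcal L_{u_t}^-\big[m_{y_t}d_t+H(m_{y_t}q_t^+)-m_{y_t}Hq_t^+\big].$$
Thus (11) implies $\langle\|d_n\|_1\rangle\le\delta^r+Cn\lambda^r$. By (10), $\int d_n\,dx$ is the difference of the two densities of the readings, and this proves the result. ∎

*Proof of Theorem 1(b).* Let $p$ be the noise density, so that $m_y(x)=p(y-x)$ and $q_0=p$. Take $h=2\epsilon$. For small $\epsilon$, both $g_\pm$ lie in $\mathcal G_L$, and $|g_+(0)-g_-(0)|=L\epsilon>2\epsilon$. An oracle satisfying Definition 1 therefore forces total variation distance at least $1/3$. Theorem 2 gives
$$n_L(\epsilon)\ge\tfrac13(C\delta^{1/5})^{-r},\qquad\delta=2(r+1)\epsilon M. \tag{12}$$
For each fixed $r$, (4) holds with a finite $M$, and (12) is of order $\epsilon^{-r/5}$. Since $r$ is arbitrary, the first claim follows.

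For the second claim, we use a classical bump function [8, Sect. 1.3]. Let $\xi=\sum_{k\ge1}a_kU_k$, where the $U_k$ are independent and uniform on $[-1,1]$. Take $a_k$ proportional to $1/(k\log^2(k+1))$, with $\sum a_k=\sigma$. Differentiating the first $l$ convolution factors once each gives $\|p^{(l)}\|_1\le\prod_{k\le l}a_k^{-1}$. So $p$ is smooth, and (4) holds with $M=C\sigma^{-1}\log^2(r+2)$. Choose $r=\lfloor c\sigma/(\epsilon\log^2(1/\epsilon))\rfloor$, with $c$ small enough that $C\delta^{1/5}\le1/e$ in (12). ∎

*Remark 3.* Moderate oversampling does not remove the obstruction. With $k$ independent readings of each state, the product rule gives (4) with $kM$ in place of $M$. The lower bound therefore stays superpolynomial when $k\le\epsilon^{-a}$ for a fixed $a<1$.

*Remark 4.* The superpolynomial bound extends to $x_{t+1}=Ax_t+Bu_t+g(x_t)$ with smooth, compactly supported noise, whenever $Av=v$ for a unit vector $v$. Take $g(x)=v\,g_\pm(v'x)$, and let $x_0$ be a multiple of $v$ with a smooth, compactly supported density. The component of $x_t$ orthogonal to $v$ is then a known function of past inputs. The scalar $v'x_t$ obeys (2) with a known additional input and a sensor satisfying (4), so Theorem 2 applies.

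## 5 The Oracle

This section proves the upper bounds. We first establish two geometric properties of plants with $L<3$. We then design a family of safe experiments, and an oracle that recognizes from the data which of them succeeded.

### 5.1 Geometry below the Threshold

Since the classes $\mathcal G_L$ are nested, assume $2\le L<3$. Then $F$ is 4-Lipschitz, with slopes in $[-(L-1),L+1]$. Traversing a band of height $s$ three times in alternating directions takes a length of at least $\kappa s$, where
$$\kappa=\frac2{L+1}+\frac1{L-1}\in(1,5/3].$$
The inequality $\kappa>1$ is equivalent to $L<3$.

Call $a$ a *cut point* if $F(x)\le F(a)\le F(x')$ whenever $x\le a\le x'$. Call a compact interval $I$ *contracting* if $|F(I)|\le|I|/\kappa$.

**Lemma 4.** *There is $Z=Z(L)\ge20$ such that, for all $\rho\le c$ and $g\in\mathcal G_L$, the interval $[-Z,Z]$ contains one of the following:*

1. *an interval $I$ with $|I|\le\rho$ and $|F(I)|\le|I|-\rho^8$;*
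2. *an interval $I$ with $\rho/(3Z)\le|I|\le\rho$ on which $g$ varies by at most $\rho^7$;*
3. *cut points $a_1<a_2$ with $a_2-a_1\le\rho$ and $g(a_2)-g(a_1)\ge\rho^8$.*

*Proof.* Let $\mathcal C$ be the closed set of cut points. We use the area formula for Lipschitz maps [4]: for measurable $f\ge0$, $\int f|F'|\,dx=\int\sum_{F(x)=v}f(x)\,dv$. It implies that, for almost every $v$, the fiber $F^{-1}(v)$ is finite and $F'$ exists and is nonzero on it.

The crossings of such a level alternate in direction, and the first and last are upward. A unique crossing is a cut point. Hence almost every $v\notin F(\mathcal C)$ has two upward crossings and a downward one, so $\sum_{F(x)=v}|F'(x)|^{-1}\ge\kappa$. Consequently,
$$|F^{-1}(E)|\ge\kappa|E|\quad\text{for every measurable }E\text{ disjoint from }F(\mathcal C). \tag{13}$$

Apply (13) to $E=[1-Z,Z-1]\setminus F(\mathcal C)$. For large $Z$, it gives $|F(\mathcal C\cap[-Z,Z])|\ge2Z-2-2Z/\kappa\ge4$, and so $|\mathcal C\cap[-Z,Z]|\ge1$. By pigeonholing, there is an interval $I_0\subseteq[-Z,Z]$ whose endpoints are cut points and whose length lies in $[\rho/(3Z),\rho]$.

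Suppose that cut points $a_1<a_2$ in $I_0$ have $|g(a_2)-g(a_1)|\ge\rho^8$. Since $F([a_1,a_2])=[F(a_1),F(a_2)]$, case 1 or case 3 holds. Otherwise, $g$ varies by at most $\rho^8$ on $\mathcal C\cap I_0$. For a component $(a,b)$ of $I_0\setminus\mathcal C$, applying (13) to $E=(F(a),F(b))$ gives
$$(1-1/\kappa)(b-a)\le g(a)-g(b)\le\rho^8.$$
So $g$ varies by at most $C\rho^8$ on $I_0$, and case 2 holds. ∎

*Remark 5.* In cases 1 and 2, a constant input holds the state in a tiny interval long enough to locate it by averaging. In case 3, a constant input makes both $(-\infty,a_1]$ and $[a_2,\infty)$ invariant. The plant then stores one bit about its state, which can be read by averaging.

**Lemma 5.** *Suppose the increments of $F$ between points $x_1<x_2<x_3<x_4$ alternate in sign and have magnitude at least $\eta$. Then a contracting interval with length in $[\eta,7(x_4-x_1)]$ meets $[x_1,x_4]$.*

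*Proof.* Assume the pattern is up, down, up. The argument uses only the Lipschitz bound and the three-traversal property, so it also applies to $-F$.

Choose $a\le b$ in $[x_1,x_4]$ to maximize $F(a)-F(b)$, subject to $F(a)\ge F(x_2)$ and $F(b)\le F(x_3)$. Then $F\le F(a)$ on $[x_1,b]$, and $F\ge F(b)$ on $[a,x_4]$. Let $[a',b']$ be the maximal interval containing $[a,b]$ on which $F$ stays in the band $[F(b),F(a)]$. If $F$ takes the value $F(b)$ on $[a',a]$ and the value $F(a)$ on $[b,b']$, then it traverses the band three times.

Otherwise, by symmetry, assume $F<F(a)$ on $[b,b']$. Maximality gives $b'\ge x_4$ and $F(b')=F(b)$. Let $v=\max_{[b,b']}F$, so that $v\ge F(x_4)\ge F(b)+\eta$. From the last point of $[a,b]$ where $F=v$ up to $b'$, the function stays in $[F(b),v]$ and traverses that band three times.

In either case, an interval of length at least $\kappa s$ meets $[x_1,x_4]$ and is mapped into a band of height $s\in[\eta,4(x_4-x_1)]$. Take a subinterval of length $\kappa s$ that still meets $[x_1,x_4]$. ∎

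**Lemma 6.** *Let $\eta\le1$, and let $\ell$ be the least length in $[\eta,1]$ of a contracting interval in $[-20,20]$, or $\ell=1$ if there is none. For every level $v$ and interval $I\subseteq[-15,15]$ with $|I|\le30\ell$, the set $\{x\in I:|F(x)-v|\le\eta\}$ lies within distance $7\eta$ of at most $k_0=480$ points of $I$.*

*Proof.* Take a maximal $7\eta$-separated subset of this set. Suppose three of its points lie in an interval of length $\ell/8$. Then $7\eta<\ell$, so subintervals of $I$ of length $7\eta$ are not contracting, and their images are longer than $4\eta$. Each of the two gaps between the three points thus contains a point with $|F-v|>2\eta$.

Four of these five points satisfy the hypothesis of Lemma 5. This gives a contracting interval in $[-20,20]$ with length in $[\eta,7\ell/8]$, a contradiction. Covering $I$ by 240 intervals of length $\ell/8$ completes the proof. ∎

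### 5.2 A Safe Experiment

Let $1/\epsilon$ be a large integer, and set
$$\eta=\epsilon^{2k_0+3},\qquad\rho=\eta^4,\qquad\zeta=\rho^{20},\qquad V=5Z.$$
The *grid* is $\zeta\mathbb Z$. A quantity is *negligible* if it is at most $Ce^{-c/\rho}$.

A trial has grid parameters $\bar u,\bar u'\in[-2,2]$, $x^*,b\in[-Z,Z]$, and $\gamma\in[0,9]$. It also has an interval $J\subseteq[-2Z,2Z]$ with distinct grid endpoints, and a duration $T\in\{1,\rho^{-5},\rho^{-40}\}$. There are four stages, and rejection ends the trial.

1. **Reset.** Apply $u=-y+d$, where $y$ is the current reading and $d$ is uniform on $[-Z-5,Z+5]$. Reject if the next reading has magnitude above $Z+2$.
2. **Hold.** Apply $\bar u$ for $T$ steps, rejecting as soon as a reading has magnitude above $Z+2$. Also reject if the average of $(y-x^*)^2-\mathbb E\xi^2$ over these $T$ readings exceeds $\gamma$.
3. **Probe.** Apply an input uniform on $J$, and call the resulting state $X$. Then apply an input $v$ uniform on $[-V,V]$, giving $X'=F(X)+v$.
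4. **Compare.** Apply $\bar u'$ for $\rho^{-40}$ steps. If a resulting reading has magnitude above $Z+2$, stop and let $\chi\in\{0,1\}$ indicate that it is positive. Otherwise, let $\chi$ indicate that the average reading exceeds $b$.

Since $|g|,|\xi|\le1$, we have $|X|\le3Z+4$, $|F(X)-b|\le V$, and $|X'|\le9Z$. All states and inputs are bounded by $11Z$, so any sequence of trials is safe when $R\ge R_0(L):=11Z$.

Given the past, the state after the reset is uniform on an interval of length $2Z+10$ that contains $[-Z-3,Z+3]$. States outside the latter interval are always rejected. Hence the outcomes of successive trials are independent, and for fixed $g$ their laws depend only on their parameters. We write $\mathbb E_*$ and $\mathbb P_*$ for expectation and probability in which rejected trials contribute zero.

Let $z$ be the state at the end of the hold stage. The parameters *confine to $I$* if $\mathbb P_*(z\in I)\ge c|I|$ and $\mathbb P_*(z\notin I)$ is negligible.

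**Lemma 7.** *Some choice of $(\bar u,x^*,\gamma,T)$ confines to $I$ in each of these cases: (a) $I\subseteq[-Z,Z]$, $|I|\le1$, and $|F(I)|\le|I|-\rho^8$; (b) $I$ is as in case 2 of Lemma 4; (c) $I=[-5,5]$.*

*Proof.* For (a) and (b), let $s=|I|/2$, and let $x^*$ be a grid point within $\zeta$ of the midpoint of $I$. Given its starting point, the orbit in the hold stage is deterministic. It is rejected if it leaves $[-Z-3,Z+3]$. Otherwise, the test averages independent bounded variables with means $(x_t-x^*)^2$.

For (a), choose $\bar u$ so that $F(I)+\bar u$ has distance at least $\rho^8/3$ from the complement of $I$. An orbit that starts in $I$ subsequently stays within $s-\rho^8/3+\zeta$ of $x^*$. An orbit that ends outside $I$ was never in $I$, so it stays at distance at least $s-\zeta$. The squares of these bounds differ by at least $c\rho^{16}$. Put $\gamma$ at a grid point nearest their midpoint, take $T=\rho^{-40}$, and apply Hoeffding's inequality.

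For (b), choose $\bar u$ with $|g+\bar u|\le2\rho^7$ on $I$, and take $T=\rho^{-5}$. An orbit moves at most $2\rho^2$ while in $I$. So an orbit that starts within $s/4$ of $x^*$ stays within $s/2$, and one that ends outside $I$ never comes within $3s/4$. The squares differ by at least $c\rho^2$, and Hoeffding's inequality again gives a negligible error.

In both cases, the favorable starting points have probability at least $c|I|$. For (c), take $\bar u=x^*=0$, $\gamma=9$, and $T=1$. Every start in $[-1,1]$ is accepted, and acceptance implies $|z|\le\sqrt{10}+1$. ∎

### 5.3 A Polynomial Oracle below the Threshold

The oracle looks for polynomial certificates that the graph of $F$ passes near a given point. Locating a few atoms from debiased moments is a standard idea; see, for example, [15].

*Proof of Theorem 1(a).* For a grid point $(x^\circ,z^\circ)\in[-1,1]\times[-2,2]$, let $\phi(t)=(1-|t-z^\circ|/\eta)_+$. For each choice of trial parameters, define
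$$\begin{aligned}
Q&=\mathbb E_*\big[\epsilon^2-(X-x^\circ)^2-(F(X)-z^\circ)^2\big],\\
D&=\mathbb E_*\big[|X'-b|\,1\{\chi\ne1\{X'>b\}\}\big],\\
G_i&=\mathbb E_*\big[2VX^i\phi'(b-v)\chi\big],\qquad0\le i\le2k_0+2.
\end{aligned}$$

*Estimation.* The quantity $D$ measures the error of the comparison. Its integrand equals $(X'-b)_+-(X'-b)\chi$. Averaging the first term over $v$ gives
$$D=\mathbb E_*\Big[\frac{(F(X)-b+V)^2}{4V}-(X'-b)\chi\Big].$$
The readings of $X$ and $X'$ are not used for control, and $F(X)=X'-v$. By (3), each of $Q,D,G_i$ therefore has an unbiased estimate from one trial, bounded by $C/\eta$.

Run each of the $O(\zeta^{-7})$ parameter choices $\zeta^{-3}$ times. This takes $O(\zeta^{-12})$ steps, which is a fixed power of $1/\epsilon$. By Hoeffding's inequality and a union bound, all the empirical means $\hat Q,\hat D,\hat G_i$ are within $\zeta$ of their expectations with probability tending to one. Assume this event holds.

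If $\hat D\le3\rho^2$, then
$$\mathbb P_*(\chi\ne1\{X'>b\})\le\mathbb P_*(|X'-b|\le\rho)+D/\rho\le5\rho.$$
The average of $2V\phi'(b-v)1\{X'>b\}$ over $v$ is $\phi(F(X))$. Hence
$$\hat D\le3\rho^2\quad\Longrightarrow\quad\big|\hat G_i-\mathbb E_*[X^i\phi(F(X))]\big|\le C\rho/\eta=C\eta^3. \tag{14}$$

*Certification.* We certify $(x^\circ,z^\circ)$ if some parameter choice passes one of two tests. The first test is $\hat Q>\zeta$. The second requires $\hat D\le3\rho^2$ and $\sum_iP_i\hat G_i\ge\eta^{5/2}$ for some polynomial
$$P(x)=\sum_iP_ix^i=\big(\epsilon^2-(x-x^\circ)^2\big)\prod_{j=1}^k(x-x_j)^2,\qquad k\le k_0,\quad|x_j|\le15. \tag{15}$$
The first test implies $Q>0$. By (14), the second implies $\mathbb E_*[P(X)\phi(F(X))]>0$. Either way, some $x$ satisfies $|x-x^\circ|\le\epsilon$ and $|F(x)-z^\circ|\le\epsilon$. Thus every certified point has $|F(x^\circ)-z^\circ|\le5\epsilon$.

It remains to show that $(x^\circ,z^\circ)$ is certified when $z^\circ$ is the grid point nearest $F(x^\circ)$.

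*Cases 1 and 2 of Lemma 4.* Confine to the interval $I$ given there, whose length lies in $[\rho^8,\rho]$. Choose $J$ of length $\zeta$ so that $F(I)+J$ is within $C\rho$ of $x^\circ$. Then $Q\ge c\rho^8\epsilon^2>2\zeta$, and the first test is passed.

*Case 3 of Lemma 4.* Choose $\bar u'\in[-g(a_2),-g(a_1)]$, and take $b$ within $\zeta$ of $(a_1+a_2)/2$. Both $(-\infty,a_1]$ and $[a_2,\infty)$ are invariant under this input. From either half-line, an early stop reports the correct side. Since $a_2-a_1\ge\rho^8/3$, the average reading also reports the correct side except with negligible probability. The remaining event $X'\in(a_1,a_2)$ contributes at most $\rho^2$ to $D$. So $D\le2\rho^2$ and $\hat D\le3\rho^2$.

Let $\ell$ be as in Lemma 6. Confine to a contracting interval $I$ of length $\ell$ if one exists, using Lemma 7(a), and otherwise to $I=[-5,5]$. Let $J$ be the smallest grid interval containing $[x^\circ-\eta,x^\circ+\eta]-F(I)$. Then $|J|\le13\ell$. Given $z\in I$, the state $X$ is uniform on $F(z)+J$, and
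$$[x^\circ-\eta,x^\circ+\eta]\subseteq F(z)+J\subseteq I^\circ:=[x^\circ-13\ell,x^\circ+13\ell].$$

Apply Lemma 6 to $I^\circ$ and the level $z^\circ$. In (15), use those of the resulting points that are farther than $\epsilon/2$ from $x^\circ$. Then $P\ge0$ at all the points given by the lemma, and $P(x^\circ)\ge c\epsilon^{2k_0+2}=c\eta/\epsilon$.

The polynomial $P$ is $C$-Lipschitz on $[-15,15]$. So $P\ge-C\eta$ on $\{x\in I^\circ:\phi(F(x))>0\}$, a set of measure at most $C\eta$. For $|x-x^\circ|\le\eta/16$, we have $\phi(F(x))\ge1/2$ and $P(x)\ge c\eta/\epsilon$. Therefore, for every $z\in I$,
$$\int_{F(z)+J}P(x)\phi(F(x))\,dx\ge c\eta^2/\epsilon-C\eta^2\ge\eta^2.$$
Dividing by $|J|\le13\ell$ and using $\mathbb P_*(z\in I)\ge c\ell$ gives $\mathbb E_*[P(X)\phi(F(X))]\ge c\eta^2$, since the event $z\notin I$ is negligible. By (14), the second test is passed.

Finally, set $\mathcal O_n(x)=z^\circ-x^\circ$, where $x^\circ$ is the grid point nearest $x$ and $z^\circ$ is its least certified value. The error is at most $6\epsilon$ on $[-1,1]$, and rescaling $\epsilon$ gives the result. ∎

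*Remark 6.* The exponent obtained here is very large. The construction locates the threshold and is not intended for implementation.

### 5.4 An Oracle for Every Lipschitz Constant

*Proof of Theorem 1(c).* Take $Z=20$, and run the first three stages of a trial with the parameters of Lemma 7(c) and $J=[-8,8]$. Safety, independence, and Lemma 7(c) did not use $L<3$. Under $\mathbb P_*$, the state $X$ lies in $[-14,14]$. Its density is at most one, and at least $c$ on $[-2,2]$.

For odd $k$, let $W(t)=(T_k(t/15)/t)^4$ be the Jackson kernel built from the Chebyshev polynomial $T_k$. It is a polynomial of degree less than $4k$. It satisfies $0\le W(t)\le\min\{k,1/|t|\}^4$ for $|t|\le15$, and $W(t)\ge ck^4$ for $|t|\le1/k$. For $|x|\le1$, it follows that
$$\mathbb E_*W(X-x)\ge ck^3,\qquad\mathbb E_*[W(X-x)|X-x|]\le Ck^2.$$
Hence the ratio $\mathbb E_*[W(X-x)F(X)]/\mathbb E_*W(X-x)$ is within $C/k$ of $F(x)$.

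Its numerator and denominator are linear combinations of the moments $\mathbb E_*[X^iF(X)]$ and $\mathbb E_*X^i$ for $i<4k$, with coefficients of magnitude at most $C^k$. By (3), these moments have unbiased estimates bounded by $(Ck)^{4k}$. Chebyshev's inequality shows that $(Ck)^{Ck}$ trials estimate the ratio within $1/k$, uniformly in $x$, with probability at least $2/3$. Subtracting $x$ and taking $k$ of order $C/\epsilon$ gives the result. ∎

## 6 Conclusion

For a scalar integrator with smooth, bounded measurement noise and large constraint sets, the worst-case time needed to learn an $L$-Lipschitz modeling error is polynomial when $L<3$ and superpolynomial when $L>3$. Above the threshold, a noise of arbitrarily small amplitude can limit every oracle, and every estimate of the horizon-one LBMPC law, to accuracy $(\log n)^{-1+o(1)}$. Better excitation and better regression cannot improve that rate. A faster guarantee needs better sensing or further prior knowledge of the plant.

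The case $L=3$ and the optimal exponent below it remain open. It would also be useful to find the corresponding threshold, if there is one, for nominal models without an eigenvalue at one.

## References

[1] A. Aswani, H. Gonzalez, S. S. Sastry, and C. Tomlin. Provably safe and robust learning-based model predictive control. *Automatica*, 49(5), 2013. arXiv:1107.2487.

[2] A. Aswani, H. Gonzalez, S. S. Sastry, and C. Tomlin. Statistical results on filtering and epi-convergence for learning-based model predictive control. arXiv:1208.0864, 2012.

[3] M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis. The sample complexity of worst-case identification of FIR linear systems. *Systems & Control Letters*, 20, 1993.

[4] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[5] J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. *Annals of Statistics*, 21(4), 1993.

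[6] T. Geisel and J. Nierwetberg. Onset of diffusion and universal scaling in chaotic systems. *Physical Review Letters*, 48, 1982.

[7] S. Grossmann and H. Fujisaka. Diffusion in discrete nonlinear dynamical systems. *Physical Review A*, 26, 1982.

[8] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[9] S. P. Lalley and A. B. Nobel. Denoising deterministic time series. arXiv:nlin/0604052, 2006.

[10] A. Lasota and J. A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Transactions of the American Mathematical Society*, 186, 1973.

[11] D. R. McDonald. On local limit theorem for integer-valued random variables. *Theory of Probability and Its Applications*, 24, 1979.

[12] K. McGoff, S. Mukherjee, and N. S. Pillai. Statistical inference for dynamical systems: a review. arXiv:1204.6265, 2012.

[13] C. Schötz and M. Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993, 2024.

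[14] A. Tsiamis and G. J. Pappas. Linear systems can be hard to learn. In *IEEE Conference on Decision and Control*, 2021.

[15] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4), 2020.

[16] L.-L. Xie and L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Transactions on Automatic Control*, 45(12), 2000.

[17] Y. Yuan and J. Liu. When can world models recover physical laws? arXiv:2610.06877, 2026.

[18] I. Ziemann, H. Sandberg, and N. Matni. Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311, 2022.
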